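# A Short Proof of the Iteration Complexity Bounds for Hypergradient Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel problems whose lower level is a parametric fixed-point equation. Grazzi, Franceschi, Pontil and Salzo (2020) bounded the error made when the gradient of the upper-level objective is approximated by iterative differentiation (ITD) or by approximate implicit differentiation (AID). We give a simpler proof of their bounds, with the same hypotheses and the same constants. The idea is to move the origin to the fixed point before differentiating. The ITD error then becomes the gradient of a single composition, and the bound is read off the chain rule, term by term. No recursive inequality, convergence rate for Jacobians, or perturbation bound for inverses is needed. The same change of variables gives both AID bounds, and it shows that one scalar example attains the ITD bound and the fixed-point AID bound at every iteration.

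## 1. Introduction

In hyperparameter optimization, meta-learning and equilibrium models, the objective depends on the parameters through the solution of a fixed-point equation. Its gradient, called the hypergradient, has to be approximated from finitely many steps of a solver. Grazzi et al. (2020) gave explicit bounds on the resulting error. The aim of this note is to prove those bounds with less work.

**The bilevel framework.** Let $\Lambda\subset\mathbb R^n$ be closed and convex. Let $E$ and $\Phi$ be continuously differentiable on an open set containing $\mathbb R^d\times\Lambda$, with values in $\mathbb R$ and $\mathbb R^d$ respectively. The problem is

$$
\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda)\qquad\text{subject to}\quad w(\lambda)=\Phi(w(\lambda),\lambda). \tag{1}
$$

Two approximations of $\nabla f$ are in common use.

1. *Iterative Differentiation (ITD)* replaces $w$ by the $t$-th fixed-point iterate and differentiates the resulting objective $f_t$.
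2. *Approximate Implicit Differentiation (AID)* inserts an approximate fixed point into the linear system given by the implicit function theorem, and solves that system inexactly. When the linear solver is itself a fixed-point iteration, the method is called AID-FP.

**Contributions.**

- We prove the ITD bound of Grazzi et al. (2020, Theorem 2.1) by forming $f_t-f$ first and differentiating afterwards. The only auxiliary result, Lemma 2.1, amounts to the fact that an $L$-Lipschitz map vanishing at the origin is bounded by $L\|z\|$.
- From the same lemma we obtain their AID and AID-FP bounds (their Theorems 2.2 and 2.4), in a few lines each.
- We give an example where the ITD and AID-FP bounds hold with equality. This addresses the question of tightness raised in their conclusions.

The outside results we use are the chain rule, Banach's fixed-point theorem and the implicit function theorem. The last two serve only to show that $w$ exists and is differentiable.

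**Related Work.** The differentiation of fixed-point iterations was analysed by Gilbert (1992) and Christianson (1994). The non-asymptotic ITD bound of Grazzi et al. (2020) is proved by comparing the recursion for the Jacobians of the iterates with the equation for $w'$, solving a recursive inequality, and transferring the result to the gradients. Grazzi et al. (2024, Theorem 4.1) extend the Jacobian argument to nonsmooth maps. Mehmood et al. (2026, Section 2) give a recent account of it, based on a lemma on scalar recurrences and a lemma bounding the forcing term. Ehrhardt and Roberts (2023) treat AID and inexact backpropagation together, through Lipschitz estimates for an inverse Hessian.

The closest precedent for our approach is Scieur et al. (2022, Theorem 1). For quadratic lower-level problems satisfying a commutativity condition, they turn a closed formula for the error of the iterates into an exact formula for the error of the Jacobians. Our argument can be viewed as a nonlinear counterpart, which needs neither a closed formula nor commutativity.

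The devices we use are familiar elsewhere. Shifting a parameter-dependent equilibrium to the origin is standard in stability theory (Khalil, 2002, Chapters 9 and 11). Writing an error as a sum of residuals weighted by adjoint variables is standard in numerical analysis (Becker and Rannacher, 2001). Parameter-dependent changes of variables were used by Ye et al. (2024) to design new hypergradient estimators. Here the change of variables enters only the analysis.

## 2. Theoretical Analysis

This section introduces the change of variables and states the bounds. All proofs are in Appendix A.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symbols $\nabla_j$ and $\partial_j$ denote the partial gradient and the partial Jacobian in the $j$-th argument. We fix an arbitrary $\lambda\in\Lambda$ and write $\xi$ for a parameter varying near it. All constants and rates may depend on $\lambda$, and we leave this dependence out of the notation. Assumptions A, B and C are those of Grazzi et al. (2020).

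**Assumption A.** At each $\lambda\in\Lambda$:

(i) $\Phi(\cdot,\lambda)$ has exactly one fixed point, $w(\lambda)$;

(ii) the matrix $I-\partial_1\Phi(w(\lambda),\lambda)$ is nonsingular;

(iii) $\partial_j\Phi(\cdot,\lambda)$ is $\nu_j$-Lipschitz for $j=1,2$;

(iv) $\nabla_jE(\cdot,\lambda)$ is $\eta_j$-Lipschitz for $j=1,2$.

By (ii) and the implicit function theorem, the fixed-point equation has a continuously differentiable solution on a neighbourhood of $\lambda$. By (i) this solution agrees with $w$ on $\Lambda$, and we also call it $w$. Its Jacobian $J:=w'(\lambda)$ satisfies

$$
\big(I-\partial_1\Phi(w(\lambda),\lambda)\big)J=\partial_2\Phi(w(\lambda),\lambda). \tag{2}
$$

Throughout, $D>0$, $L_E$ and $L_\Phi$ are any constants such that

$$
\|w(\lambda)\|\le D,\qquad \sup_{\|x\|\le 2D}\|\nabla_1E(x,\lambda)\|\le L_E,\qquad \sup_{\|x\|\le 2D}\|\partial_2\Phi(x,\lambda)\|\le L_\Phi .
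$$

The suprema are finite by continuity.

We now measure the state from the fixed point and the objective from its exact value. Define

$$
\Psi(z,\xi):=\Phi(w(\xi)+z,\xi)-w(\xi),\qquad H(z,\xi):=E(w(\xi)+z,\xi)-f(\xi). \tag{3}
$$

Both maps vanish at $z=0$ for every $\xi$. For small $z$ they therefore depend only weakly on the parameter.

**Lemma 2.1** (Centering). *Under Assumption A, if $\|J\|\le M$, then for every $z\in\mathbb R^d$*

$$
\|\partial_2\Psi(z,\lambda)\|\le(\nu_2+\nu_1M)\|z\|,\qquad \|\nabla_2H(z,\lambda)\|\le(\eta_2+\eta_1M)\|z\|.
$$

### 2.1. Iterative Differentiation

**Assumption B.** At each $\lambda\in\Lambda$, the map $\Phi(\cdot,\lambda)$ is $q$-Lipschitz for some $q\in(0,1)$.

This gives A(i), by Banach's theorem. It also gives $\|\partial_1\Phi(x,\lambda)\|\le q$, and hence

$$
\|(I-\partial_1\Phi(x,\lambda))u\|\ge(1-q)\|u\|\qquad(x,u\in\mathbb R^d), \tag{4}
$$

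so A(ii) holds as well.

> **Algorithm 1 (ITD).** Let $w_0(\xi)=0$ and $w_i(\xi)=\Phi(w_{i-1}(\xi),\xi)$ for $i=1,\dots,t$. Return $\nabla f_t(\lambda)$, where $f_t(\xi):=E(w_t(\xi),\xi)$.

**Theorem 2.1** (ITD bound; Grazzi et al., 2020, Theorem 2.1). *Under Assumptions A(iii)–(iv) and B, for every integer $t\ge1$ the function $f_t$ is differentiable and*

$$
\|\nabla f_t(\lambda)-\nabla f(\lambda)\|\le\Big(c_1+c_2\frac tq+c_3\Big)q^t, \tag{5}
$$

*where*

$$
c_1=\Big(\eta_2+\frac{\eta_1L_\Phi}{1-q}\Big)D,\qquad c_2=\Big(\nu_2+\frac{\nu_1L_\Phi}{1-q}\Big)L_ED,\qquad c_3=\frac{L_EL_\Phi}{1-q}.
$$

The proof rests on the formula

$$
f_t(\xi)-f(\xi)=H\big(\Psi(\cdots\Psi(-w(\xi),\xi)\cdots,\xi),\,\xi\big), \tag{6}
$$

with $t$ copies of $\Psi$. The parameter occurs in $t+2$ places, so the gradient has $t+2$ terms. The occurrence in $H$ contributes at most $c_1q^t$, each occurrence in $\Psi$ at most $c_2q^{t-1}$, and the occurrence in $w$ at most $c_3q^t$.

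### 2.2. Approximate Implicit Differentiation

> **Algorithm 2 (AID).**
> 1. Obtain $w_t(\lambda)$ from $t$ steps of any lower-level solver started at $0$.
> 2. With $P=\partial_1\Phi(w_t(\lambda),\lambda)$ and $b=\nabla_1E(w_t(\lambda),\lambda)$, obtain $v_{t,k}$ from $k$ steps of any solver for $(I-P^\top)v=b$.
> 3. Return $\hat\nabla f(\lambda):=g(v_{t,k})$, where $g(v):=\nabla_2E(w_t(\lambda),\lambda)+\partial_2\Phi(w_t(\lambda),\lambda)^\top v$.

**Assumption C.** At each $\lambda\in\Lambda$:

(i) $I-\partial_1\Phi(x,\lambda)$ is nonsingular for all $x\in\mathbb R^d$;

(ii) $\|w_t(\lambda)-w(\lambda)\|\le\rho(t)\|w(\lambda)\|$, where $\rho(t)\le1$ and $\rho(t)\to0$;

(iii) $\|v_{t,k}-v_t\|\le\sigma(k)\|v_t\|$, where $v_t:=(I-P^\top)^{-1}b$ and $\sigma(k)\to0$.

Under C(i), let $\mu>0$ be any constant such that $\|(I-\partial_1\Phi(x,\lambda))^{-1}\|\le1/\mu$ for $\|x\|\le2D$. Such a constant exists by continuity. Write $\hat\Delta:=\|\hat\nabla f(\lambda)-\nabla f(\lambda)\|$.

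**Theorem 2.2** (AID bound; Grazzi et al., 2020, Theorem 2.2). *Under Assumptions A(i), (iii), (iv) and C, for all $t,k\in\mathbb N$,*

$$
\hat\Delta\le\Big(\eta_2+\frac{\eta_1L_\Phi}{\mu}+\frac{\nu_2L_E}{\mu}+\frac{\nu_1L_\Phi L_E}{\mu^2}\Big)D\rho(t)+\frac{L_\Phi L_E}{\mu}\sigma(k). \tag{7}
$$

*If Assumption B also holds, one may take $\mu=1-q$, and then*

$$
\hat\Delta\le\Big(c_1+\frac{c_2}{1-q}\Big)\rho(t)+c_3\,\sigma(k).
$$

**AID with the Fixed-Point Method (AID-FP).** Here the linear solver is $v_{t,0}=0$, $v_{t,k}=P^\top v_{t,k-1}+b$, and the bound improves.

**Theorem 2.3** (AID-FP bound; Grazzi et al., 2020, Theorem 2.4). *Under Assumptions A(iii)–(iv) and B, with $\rho$ as in C(ii), AID-FP satisfies, for all $t,k\in\mathbb N$,*

$$
\hat\Delta\le\Big(c_1+c_2\frac{1-q^k}{1-q}\Big)\rho(t)+c_3\,q^k. \tag{8}
$$

### 2.3. Discussion

The table lists the steps of the two proofs, leaving out the existence of $J$ and the bound on its norm, which both need. Numbers in the middle column refer to Grazzi et al. (2020).

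| Bound | Original proof | Present proof |
|---|---|---|
| ITD | Split the Jacobian error into three terms; solve a recursive inequality (Lemma A.1) to get a Jacobian rate (Proposition 2.1); split the gradient error into three terms | Centering lemma and the chain rule |
| AID | Compare the exact and perturbed linear systems, including the difference of their inverses | Centering lemma and one identity |
| AID-FP | Introduce a matrix iteration and prove it equivalent to the method (Proposition A.1); solve a second recursive inequality (Proposition A.2); split the gradient error again | The same lemma and the same identity |

The two routes share an ingredient. Written out, the first inequality of Lemma 2.1 is the bound on the forcing term used by Grazzi et al. (2020) and Mehmood et al. (2026). The saving comes from recognizing that term as the derivative $\partial_2\Psi$, and from centering $E$ in the same way. For ITD there is then one gradient to bound, rather than two sequences of derivatives to compare.

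Since our error formulas are exact, cases of equality are easy to construct.

**Proposition 2.1** (Tightness). *For every $q\in(0,1)$ there are a problem (1) with $d=n=1$, satisfying Assumptions A and B, and a point $\lambda$ with contraction constant $q$ and $c_1,c_2,c_3>0$, with the following properties. Equality holds in (5) for all $t\ge1$. If AID-FP uses the iterates of Algorithm 1, then equality holds in (8), with $\rho(t)=q^t$, for all $t,k\in\mathbb N$.*

In particular, none of $c_1,c_2,c_3$ can in general be multiplied by a factor smaller than one in (5) or (8).

## 3. Conclusions

After centering problem (1) at its fixed point, the ITD, AID and AID-FP bounds of Grazzi et al. (2020) all follow from one Lipschitz estimate, with their constants unchanged. The ITD and AID-FP bounds are attained. Our example has $\nu_1=\eta_1=0$, and we have not determined the exact worst case for every prescribed value of the constants.

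## References

Becker, R. and Rannacher, R. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica*, 10:1–102, 2001.

Christianson, B. Reverse accumulation and attractive fixed points. *Optimization Methods and Software*, 3:311–326, 1994.

Ehrhardt, M. J. and Roberts, L. Analyzing inexact hypergradients for bilevel learning. arXiv:2301.04764, 2023.

Gilbert, J. C. Automatic differentiation and iterative processes. *Optimization Methods and Software*, 1:13–21, 1992.

Grazzi, R., Franceschi, L., Pontil, M., and Salzo, S. On the iteration complexity of hypergradient computation. In *ICML*, 2020. arXiv:2006.16218.

Grazzi, R., Pontil, M., and Salzo, S. Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. arXiv:2403.11687, 2024.

Khalil, H. K. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.

Mehmood, S., Knoll, F., and Ochs, P. Understanding the curse of unrolling. arXiv:2602.19733, 2026.

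Scieur, D., Bertrand, Q., Gidel, G., and Pedregosa, F. The curse of unrolling: rate of differentiating through optimization. arXiv:2209.13271, 2022.

Ye, Z., Peyré, G., Cremers, D., and Ablin, P. Enhancing hypergradients estimation: a study of preconditioning and reparameterization. arXiv:2402.16748, 2024.

# Appendix

## A. Proofs of the Results in Section 2

The first two proofs make up the whole argument for the ITD bound.

**Proof of Lemma 2.1.** Put $x=w(\lambda)+z$. Differentiating (3) gives

$$
\begin{aligned}
\partial_2\Psi(z,\lambda)&=\partial_2\Phi(x,\lambda)+\partial_1\Phi(x,\lambda)J-J,\\
\nabla_2H(z,\lambda)&=\nabla_2E(x,\lambda)+J^\top\nabla_1E(x,\lambda)-\nabla f(\lambda).
\end{aligned}\tag{9}
$$

By A(iii)–(iv), these are Lipschitz in $z$ with constants $\nu_2+\nu_1M$ and $\eta_2+\eta_1M$. They vanish at $z=0$, because $\Psi(0,\cdot)$ and $H(0,\cdot)$ are identically zero. ∎

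**Proof of Theorem 2.1.** The function $f_t$ is a composition of differentiable maps. By (2) and (4), Lemma 2.1 applies with $M=L_\Phi/(1-q)$. By (3), the errors $z_i:=w_i-w$ satisfy

$$
z_0(\xi)=-w(\xi),\qquad z_i(\xi)=\Psi(z_{i-1}(\xi),\xi),\qquad f_t(\xi)-f(\xi)=H(z_t(\xi),\xi),
$$

which is (6). From now on $z_i$ and $w_i$ are evaluated at $\lambda$. The chain rule gives

$$
\nabla(f_t-f)(\lambda)=\nabla_2H(z_t,\lambda)+\sum_{i=1}^t\partial_2\Psi(z_{i-1},\lambda)^\top a_i-J^\top a_0, \tag{10}
$$

where $a_i$ is the gradient of the output with respect to the state $z_i$. Translations do not change derivatives in the state, so

$$
a_i=\partial_1\Phi(w_i,\lambda)^\top\cdots\partial_1\Phi(w_{t-1},\lambda)^\top\,\nabla_1E(w_t,\lambda),
$$

with $t-i$ matrix factors.

By contraction, $\|z_i\|\le q^iD$. In particular $\|w_t\|\le2D$, so $\|a_i\|\le q^{t-i}L_E$. By Lemma 2.1, the norm of (10) is at most

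$$
(\eta_2+\eta_1M)\,q^tD+\sum_{i=1}^t(\nu_2+\nu_1M)\,q^{i-1}D\,q^{t-i}L_E+Mq^tL_E=c_1q^t+c_2\,t\,q^{t-1}+c_3q^t. \qquad ∎
$$

We turn to AID. Put $z=w_t(\lambda)-w(\lambda)$. By C(ii), $\|z\|\le\rho(t)D\le D$, so $\|w_t(\lambda)\|\le2D$ and $\|b\|\le L_E$. For every $v\in\mathbb R^d$,

$$
g(v)-\nabla f(\lambda)=\nabla_2H(z,\lambda)+\partial_2\Psi(z,\lambda)^\top v-J^\top(b+P^\top v-v). \tag{11}
$$

Indeed, when (9) is substituted on the right, all terms containing $J$ cancel.

**Proof of Theorem 2.2.** Assumption C(i) contains A(ii), and by (2) Lemma 2.1 applies with $M=L_\Phi/\mu$. For $v=v_t$ the last term of (11) is zero, and $\|v_t\|\le L_E/\mu$. Hence

$$
\|g(v_t)-\nabla f(\lambda)\|\le\Big(\eta_2+\eta_1M+(\nu_2+\nu_1M)\frac{L_E}{\mu}\Big)D\rho(t).
$$

By C(iii), $\|g(v_{t,k})-g(v_t)\|\le L_\Phi\,\sigma(k)L_E/\mu$. Adding the two estimates gives (7). Under Assumption B, inequality (4) allows $\mu=1-q$. ∎

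**Proof of Theorem 2.3.** Take $v=v_{t,k}=\sum_{j=0}^{k-1}(P^\top)^jb$ in (11). Since $\|P\|\le q$,

$$
\|v\|\le L_E\frac{1-q^k}{1-q},\qquad \|b+P^\top v-v\|=\|(P^\top)^kb\|\le q^kL_E.
$$

By Lemma 2.1 with $M=L_\Phi/(1-q)$, the three terms of (11) have norms at most $c_1\rho(t)$, $c_2\frac{1-q^k}{1-q}\rho(t)$ and $c_3q^k$. ∎

**Proof of Proposition 2.1.** Let $\Lambda=[-\frac{1-q}2,\frac{1-q}2]$ and $s(z,\xi)=\xi\sqrt{z^2+\xi^2}$, and set

$$
\Phi(x,\xi)=qx+1-q+2\xi-s(x-1,\xi),\qquad E(x,\xi)=(1+\xi)x.
$$

The function $s$ is smooth away from the origin and positively homogeneous of degree two. It is therefore continuously differentiable, and its second derivatives are bounded away from the origin, uniformly on $\mathbb R^2\setminus\{0\}$. So its gradient is Lipschitz. Moreover $|\partial_1s(z,\xi)|\le|\xi|$, so $\Phi(\cdot,\xi)$ is a contraction with constant $q+|\xi|<1$ for $\xi\in\Lambda$. Thus Assumptions A and B hold.

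At $\lambda=0$ we have $w(0)=1$ and

$$
\partial_1\Phi(x,0)=q,\qquad \partial_2\Phi(x,0)=2-|x-1|,\qquad \nabla_1E(x,0)=1,\qquad \nabla_2E(x,0)=x.
$$

We may take $D=L_E=\nu_2=\eta_2=1$, $\nu_1=\eta_1=0$ and $L_\Phi=2$. Then $c_1=c_2=1$ and $c_3=J=2/(1-q)$.

By (9), $\partial_2\Psi(z,0)=-|z|$ and $\nabla_2H(z,0)=z$. Also $z_i=-q^i$, $a_i=q^{t-i}$ and $v_{t,k}=(1-q^k)/(1-q)$. Identities (10) and (11) become

$$
\nabla f_t(0)-\nabla f(0)=-\big(q^t+tq^{t-1}+c_3q^t\big),\qquad
\hat\nabla f(0)-\nabla f(0)=-\Big(q^t+\frac{1-q^k}{1-q}\,q^t+c_3q^k\Big).
$$

Their absolute values are the right-hand sides of (5) and (8). ∎
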